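# Robust Synergistic Hybrid Feedback Without Common Descent: An Exact Existence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synergistic hybrid controller resets its state when doing so lowers a Lyapunov function by a prescribed margin. When the data depend on an unknown constant in a compact set, the available stability theorem requires every reset to lower all of the Lyapunov functions at once. We remove this requirement. For data that are synergistic for each parameter value and jointly regular in the state and the parameter, we give a necessary and sufficient condition for the existence of a well-posed, parameter-independent supervisor that never resets on the target sets and makes the true target globally pre-asymptotically stable. The supervisor is designed from the model, measures the full state, and consists of one integer and one timer. One part of the condition, compatibility, is automatic when the target does not depend on the parameter. For compatible data, common descent is needed only outside a compact set and, where flows do not raise the Lyapunov functions, only among parameter values that stall at the same point. Compatibility alone suffices for all such data on a given parameter set if and only if that set is countable.

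## I. Introduction

### A. Background and Motivation

We study the global stabilization of
$$\dot x\in F_\theta(x,x_c,u),\qquad u=\kappa(x,x_c),\qquad \dot x_c\in F_c(x,x_c),\tag{1}$$
where $\theta$ is an unknown constant in a compact set $\Omega$ and the controller state $x_c$ may be reset. Each $\theta$ has a target set $\mathcal A_\theta$ and a Lyapunov function $V_\theta$ of $z=(x,x_c)$. The synergy gap $\mu_\theta(z)$ is the largest decrease of $V_\theta$ that a reset in a prescribed set can produce. If $\theta$ is known, one resets when $\mu_\theta$ reaches a threshold $\delta$.

For unknown $\theta$, Casau, Sanfelice and Silvestre [1, Theorem 2] let the system flow on $C_\Omega:=\{\min_\vartheta\mu_\vartheta\le\delta\}$ and jump on $D_\Omega:=\{\min_\vartheta\mu_\vartheta\ge\delta\}$. They assume a jump map whose values $g$ satisfy
$$V_\theta(z)-V_\theta(x,g)\ge\min_{\vartheta\in\Omega}\mu_\vartheta(z)\qquad\forall\theta\in\Omega,\ \forall z\in D_\Omega.\tag{2}$$
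We call this *common descent*. It is restrictive, because different parameter values may call for opposite resets.

For example, let $x\in\mathbb R$, let $\theta$ and $x_c=q$ belong to $\{-1,1\}$, let $\dot q=0$, and take
$$\dot x=-x\big((x-1)^2+1+\theta q\big),\qquad V_\theta=(2-\theta q)x^2,\qquad\delta=1.\tag{3}$$
The target is $\{x=0\}$, and $V_\theta$ does not increase along flows. The only undesired equilibrium is $(1,-\theta)$, where $\mu_\theta=2>\delta$. However, $\min_\vartheta\mu_\vartheta\equiv0$, so the logic above never jumps.

No logic whose memory is constant during flows does better. If it may flow at some point $(1,q)$, it stalls there for $\theta=-q$. If it may not, it jumps forever at $x=1$. The results below show that a supervisor with a timer succeeds, and they determine exactly when a supervisor exists in general.

### B. Literature Review

Synergistic feedback grew out of attitude control [2]. For a known plant with finitely many modes, a converse theorem is given in [3]. Continuous-valued switching variables appear in [1] and [4]. Unknown control directions are treated in [5] by oscillatory feedback, with practical stability as the conclusion. To our knowledge, [1, Theorem 2] remains the most general result for a parameter-dependent switching criterion.

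Switching among candidate controllers is a classical tool of adaptive control [6], [7]. The prior information that it requires is studied in [8] for linear plants and in [9] for nonlinear ones. For linearly parameterized plants, [10] shows that finitely many event-triggered updates suffice, by a dimension argument that we reuse in Corollary 1. Impossibility results for discrete-time plants are proved in [11], by fixing the unknown dynamics only where the trajectory has been. Our counterexample uses the same idea.

Our construction draws on game theory. Tracking the set of unfalsified parameters is the subset construction of [12]. The closest use of it in control is [13], where the method is complete for finite systems and may be conservative for infinite ones. The sets that we call traps are analogues of the stable bridges of [14], and we obtain them from discrete games by a limit argument in the style of [15]. Here these tools yield an exact criterion for the global stabilization of differential inclusions by well-posed hybrid feedback.

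### C. Contributions

Under Assumptions 1 and 2, which require joint regularity and synergy for each parameter value but not (2), we prove the following.

1. A stabilizing supervisor exists if and only if the data are compatible and some compact set meets every trap (Theorem 1). The plant may be set-valued and nonlinear in $\theta$, and the target may depend on $\theta$.
2. For compatible data, a localized form of (2) is sufficient (Theorem 2). No form of (2) is needed if, for instance, the state space is compact or the plant is affine in $\theta$ (Corollary 1).
3. Condition (2) cannot simply be deleted, even for smooth data with a common target (Proposition 1). For compatible data it is always dispensable exactly when $\Omega$ is countable (Theorem 3).

The price, compared with [1], is a supervisor that has memory and is designed from the model. Example (3) shows that memory cannot be avoided.

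Sections II and III fix the notation and the problem. Section IV identifies two obstructions, and Section V shows that there are no others. Section VI gives checkable conditions, Section VII gives the counterexample, and Section VIII concludes.

## II. Notation & Preliminaries

The closed unit ball is $\mathbb B$. We abbreviate outer and lower semicontinuous as osc and lsc. The nonempty compact subsets of $\Omega$ form a compact metric space $\mathcal K(\Omega)$ under the Hausdorff distance.

Hybrid systems and their solutions are as in [16]. The *hybrid basic conditions* ask for closed flow and jump sets, and for osc, locally bounded flow and jump maps that are nonempty on those sets, the flow map being convex-valued. A solution is *complete* if its hybrid time domain is unbounded. A compact set is *globally pre-asymptotically stable* if it is stable, all solutions are bounded, and all complete solutions converge to it. The prefix "pre" is dropped if all maximal solutions are complete.

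We use the following fact [16, Propositions 2.10 and 6.10]. Suppose that the hybrid basic conditions hold, that jumps land in the union of the flow and jump sets, and that flow is possible from each point of the flow set outside the jump set. Then every bounded maximal solution is complete.

## III. Problem Setup

Let $Z:=\mathcal X\times\mathcal X_c$. Interiors and open sets are relative to $Z$. The feedback $\kappa$ is defined on an open set $\mathcal O\subset Z$, and we write
$$F(z,\theta):=F_\theta(x,x_c,\kappa(z))\times F_c(z).$$
A *$\theta$-flow* is a locally absolutely continuous curve $\zeta$ in $\mathcal O$ with $\dot\zeta\in F(\zeta,\theta)$ almost everywhere.

**Assumption 1.** The following hold.

- **(S1)** The sets $\mathcal X$ and $\mathcal X_c$ are closed subsets of Euclidean spaces, and $\Omega\subset\mathbb R^\ell$ is nonempty and compact. The map $F$ is osc and locally bounded on $\mathcal O\times\Omega$, with nonempty convex values.
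- **(S2)** The function $(z,\theta)\mapsto V_\theta(z)\in[0,\infty]$ is continuous on $Z\times\Omega$, and its finite sublevel sets are compact subsets of $\mathcal O\times\Omega$. Each $\mathcal A_\theta:=V_\theta^{-1}(0)$ is nonempty.
- **(S3)** The map $D_c:Z\rightrightarrows\mathcal X_c$ is osc, lsc and locally bounded. For each $(z,\theta)$, some $g\in D_c(z)$ has $V_\theta(x,g)<\infty$. The function $\delta:Z\to(0,\infty)$ is continuous.
- **(S4)** The map $R:Z\rightrightarrows\mathcal X_c$ of admissible resets is osc and lsc, and $D_c(z)\subset R(z)$ for each $z$.

The two main choices are $R=D_c$ and $R\equiv\mathcal X_c$. We define
$$\mu_\theta(z):=V_\theta(z)-\min_{g\in D_c(z)}V_\theta(x,g),\qquad C_\theta:=\{\mu_\theta\le\delta\},\qquad\mathcal A_\Omega:=\bigcup_{\theta\in\Omega}\mathcal A_\theta.$$
By the maximum theorem, $\mu_\theta$ is continuous, as in [1, Lemma 1]. Hence $C_\theta$ is closed. Moreover, $V_\theta$ is finite on $C_\theta$, and $\mathcal A_\Omega$ is compact. A *stalled $\theta$-orbit* is a $\theta$-flow, defined on $\mathbb R$, along which $V_\theta$ is a finite positive constant.

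**Assumption 2.** There is an open set $\mathcal U\supset\mathcal A_\Omega$ such that, for each $\theta\in\Omega$:

- **(Y1)** $V_\theta$ is finite on $\mathcal U$ and is nonincreasing along $\theta$-flows in $C_\theta\cup\mathcal U$.
- **(Y2)** $\mu_\theta>\delta$ along every stalled $\theta$-orbit contained in $C_\theta\cup\mathcal U$.

**Remark 1.** The hypotheses of [1, Theorem 2] on the flows in $C_\Omega$ and on the synergy gap imply Assumption 2 with $\mathcal U=\{\min_\vartheta\mu_\vartheta<\delta\}$. If $\mathcal A_\theta$ does not depend on $\theta$, it is enough that the known-parameter result [1, Theorem 1] apply to each $\theta$ separately; take $\mathcal U=\{\max_\vartheta V_\vartheta<\delta\}$. We add to [1] that the regularity of $F$ and the compactness of the sublevel sets hold jointly in $(z,\theta)$. This is automatic if $\Omega$ is finite.

**Remark 2.** In the arXiv version of [1], Theorem 2 asks only that $\mu_\theta>\delta$ on the undesired invariant set of $\theta$. Example (3) meets all of the stated hypotheses, since $D_\Omega$ is empty, and violates the conclusion. The proof in [1] uses the *worst-case gap* condition $\min_\vartheta\mu_\vartheta>\delta$ on that set, and we read the theorem with this correction. We have not compared the wording of the journal version. Theorem 1 needs neither this condition nor (2).

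**Definition 1.** A *supervisor* has a state $\eta$ in a nonempty closed subset $H$ of a Euclidean space, and data $(C_s,F_s,D_s,G_s)$ that do not depend on $\theta$. It defines the closed loop
$$\begin{aligned}&\dot z\in F(z,\theta),\quad\dot\eta\in F_s(z,\eta)&&(z,\eta)\in C_s,\\&x^+=x,\quad(x_c^+,\eta^+)\in G_s(z,\eta)\subset\mathcal X_c\times H&&(z,\eta)\in D_s.\end{aligned}\tag{4}$$
We require the following.

- **(H1)** The data satisfy the hybrid basic conditions, $C_s\subset\mathcal O\times H$, and $C_s\cup D_s=Z\times H$.
- **(H2)** If $(z,\eta)\notin D_s$ and $\zeta$ is a Lipschitz curve in $Z$ from $z$, then $\dot\eta\in F_s(\zeta(t),\eta)$ has a solution in $H$ from $\eta$ on some nontrivial interval.
- **(H3)** At each jump, $x_c^+\in R(z)\cup\{x_c\}$, and $x_c^+=x_c$ if $z\in\mathcal A_\Omega$.

The supervisor is *stabilizing* if, for each $\theta\in\Omega$, there is a compact $H_\theta\subset H$ such that $\mathcal A_\theta\times H_\theta$ is globally pre-asymptotically stable for (4).

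Conditions (H1) and (H2) prevent a supervisor from succeeding by blocking solutions. The logic of [1] is a supervisor in which $H$ is a single point and $R\equiv\mathcal X_c$. Completeness of maximal solutions will follow from the viability condition

- **(VC)** For each $(z,\theta)\in\mathcal O\times\Omega$, some $\theta$-flow of positive duration starts at $z$.

## IV. Obstructions to Robust Synergistic Feedback

We begin with two standard facts about limits of flows.

**Lemma 1.** Suppose that Assumption 1 holds.

(a) Let $\theta_i\to\theta$ in $\Omega$ and $\varepsilon_i\to0$. Let absolutely continuous curves $\zeta_i$ converge uniformly on $[0,t]$ to a curve $\zeta$ in $\mathcal O$, and suppose that, almost everywhere,
$$\dot\zeta_i(s)\in\overline{\operatorname{con}}\,F\big((\zeta_i(s)+\varepsilon_i\mathbb B)\cap\mathcal O,\theta_i\big)+\varepsilon_i\mathbb B.$$
Then $\zeta$ is a $\theta$-flow. In particular, the set of $\theta$ for which a given curve is a $\theta$-flow is compact.

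(b) Let $\zeta$ be a $\theta$-flow on $[0,\infty)$ in a closed set $Y$. If $V_\theta\circ\zeta$ is finite and nonincreasing with a positive limit, then $\zeta$ is bounded and each of its $\omega$-limit points lies on a stalled $\theta$-orbit in $Y$.

*Proof.* In (a), the $\zeta_i$ are equi-Lipschitz for large $i$, so $\zeta$ is Lipschitz. Fix $s$ and a closed convex neighborhood of $F(\zeta(s),\theta)$. By (S1), this neighborhood contains $\dot\zeta_i$ on a fixed interval around $s$ for large $i$. It therefore contains the difference quotients of $\zeta$ on that interval, and also $\dot\zeta(s)$ if it exists.

In (b), $\zeta$ stays in a compact subset of $\mathcal O$ by (S2). Apply the Arzelà–Ascoli theorem and (a) to its time shifts. ∎

The first obstruction is that a place where one plant stalls may be a target of other plants.

**Definition 2.** The data are *compatible* if no stalled $\theta$-orbit, for any $\theta\in\Omega$, is contained in $\mathcal A_\Omega$.

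The second obstruction is that the true parameter may always be revealed too late. In the next definition, $S$ is a set of parameter values that an adversary has not yet given up.

**Definition 3.** A nonempty closed set $\mathcal T\subset Z\times\mathcal K(\Omega)$ is a *trap* if each $(z,S)\in\mathcal T$ satisfies the following.

- **(T1)** $((x,g),S)\in\mathcal T$ for every $g\in R(z)$.
- **(T2)** If $z\in\mathcal O$, there is a curve $\zeta:[0,T)\to\mathcal O$ from $z$ such that either $T=\infty$ or no compact subset of $\mathcal O$ contains its range. Moreover, for each $t\in(0,T)$ there is $S_t\subset S$ such that $(\zeta(t),S_t)\in\mathcal T$ and $\zeta|_{[0,t]}$ is a $\theta$-flow for every $\theta\in S_t$.

A set of pairs *meets* $K\subset Z$ if one of its pairs has $z\in K$. Otherwise it *avoids* $K$.

By Lemma 1(a) and the finite intersection property, the whole curve in (T2) is a $\theta$-flow for some $\theta\in S$.

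**Lemma 2.** Suppose that Assumption 1 holds. Let $\mathcal T$ be a set of pairs, not necessarily closed, that satisfies (T2) at every pair and (T1) at every pair with $z\notin\mathcal A_\Omega$. Given a supervisor and $(z,S)\in\mathcal T$, there are $\theta\in S$ and a solution to (4) from $z$ that is complete or unbounded, and whose $z$-component takes its values among the first entries of $\mathcal T$.

*Proof.* Start from any $\eta\in H$, and build an arc while keeping a current pair in $\mathcal T$.

If $(z,\eta)\in D_s$, make any jump. By (H3) and (T1), the new $z$ and the old $S$ form a pair in $\mathcal T$.

If $(z,\eta)\notin D_s$, then $z\in\mathcal O$. Take $\zeta$ from (T2). By (H2), there is a solution of $\dot\eta\in F_s(\zeta,\eta)$ on some $[0,t^*)$ that is maximal subject to $(\zeta,\eta)\notin D_s$. Stop if $t^*=\infty$ or if $(\zeta,\eta)$ is unbounded. Otherwise $(\zeta,\eta)$ stays in a compact subset of $C_s\subset\mathcal O\times H$. Then $t^*<T$, and the arc extends to $t^*$. By maximality and (H2), its endpoint lies in $D_s$. Continue from $(\zeta(t^*),S_{t^*})$.

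The resulting arc is complete or unbounded. For each compact initial piece, the values $\theta\in S$ for which that piece solves (4) form a nonempty compact set. These sets are nested, so they have a common point. ∎

## V. Supervised Synergistic Hybrid Feedback

Until the statement of Theorem 1, we suppose that Assumptions 1 and 2 hold and that the data are compatible.

### A. Elimination of Parameter Values

We first show that resets can be switched off near all of the targets.

**Lemma 3.** There are $c>0$ and compact sets $N\subset\operatorname{int}N_1$ and $N_1\subset\mathcal U$ such that, for each $\theta\in\Omega$:

(a) $C_\theta\cup N_1$ contains no stalled $\theta$-orbit.

(b) $\{V_\theta\le c\}\subset\operatorname{int}N$.

(c) $V_\theta$ is nonincreasing along each $\theta$-flow that starts in $\{V_\theta\le c\}$. Such a flow converges to $\mathcal A_\theta$ if it is defined on $[0,\infty)$.

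*Proof.* The compact sets $Y_i:=(\mathcal A_\Omega+i^{-1}\mathbb B)\cap Z$ lie in $\mathcal U$ for all $i$ at least some $i_0$. Suppose that, for each such $i$, there is a stalled $\theta_i$-orbit in $C_{\theta_i}\cup Y_i$. By (Y2), it lies in $Y_i$, and $V_{\theta_i}\ge\mu_{\theta_i}>\delta$ along it. Its level therefore lies between $\min_{Y_{i_0}}\delta>0$ and the maximum of $V$ on $Y_{i_0}\times\Omega$, which is finite. The Arzelà–Ascoli theorem and Lemma 1(a) then give a stalled orbit in $\mathcal A_\Omega$, contrary to compatibility. Thus (a) holds with $N_1=Y_i$ for some $i\ge i_0$. Set $N=Y_{2i}$.

The compact sets $\{(z,\theta):V_\theta(z)\le c,\ z\notin\operatorname{int}N\}$ decrease to the empty set as $c\downarrow0$, which gives (b). Item (c) follows from (b), (Y1), Lemma 1(b) and (a). ∎

Fix $N$, $N_1$ and $c$. A *weak trap* is a nonempty closed set of pairs that satisfies (T1) at the pairs with $z\notin N$, and satisfies (T2) with the additional property
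$$V_\theta(\zeta(t))\ge c\qquad\forall t\in(0,T),\ \forall\theta\in S_t.\tag{5}$$
By Lemma 3(b), traps and weak traps coincide among the sets that avoid $N$.

The next lemma uses synergy to force the adversary to give up any prescribed value.

**Lemma 4.** Let $\mathcal T$ be a weak trap, let $(z,S)\in\mathcal T$, and let $\vartheta\in\Omega$. There is $(z',S')\in\mathcal T$ with $S'\subset S\setminus\{\vartheta\}$. If $\mathcal T$ avoids $N$, the pair can be chosen so that some curve is a $\theta$-flow for every $\theta\in S'$ but is not a $\vartheta$-flow.

*Proof.* The set $D:=\{z\notin\operatorname{int}N_1:\mu_\vartheta(z)\ge\delta(z)\}$ is closed and disjoint from $N$. Move within $\mathcal T$ as follows.

- At $z\in D$, reset $x_c$ to a minimizer of $V_\vartheta(x,\cdot)$ on $D_c(z)$.
- At $z\notin D$ we have $z\in\mathcal O$. Follow the curve $\zeta$ of (T2) up to the first time $t$ at which it reaches $D$, if there is one, and continue from $(\zeta(t),S_t)$.

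Suppose that, at some time $t>0$ of a flow stage, $\zeta|_{[0,t]}$ is not a $\vartheta$-flow or $V_\vartheta(\zeta(t))<c$. Then $\vartheta\notin S_t$ by (T2) and (5), so $(\zeta(t),S_t)$ is the required pair. The second alternative cannot occur if $\mathcal T$ avoids $N$.

Otherwise every flow stage is a $\vartheta$-flow in the closed set $C_\vartheta\cup N_1$, so $V_\vartheta$ does not increase along it. The value of $V_\vartheta$ is finite after the first stage. Each later reset lowers it by at least the minimum of $\delta$ on a fixed compact sublevel set. Hence there are finitely many resets. The last flow stage stays in a compact subset of $\mathcal O$, so it is defined on $[0,\infty)$, and $V_\vartheta\ge c$ along it. Lemma 1(b) now contradicts Lemma 3(a). ∎

**Lemma 5.** If every trap meets a given compact set $K\subset Z$, then there is no weak trap.

*Proof.* We may enlarge $K$ so that $N\subset K$. A weak trap that avoids $K$ is a trap, so every weak trap meets $K$.

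Suppose that $\mathcal T$ is a weak trap. Let $(\omega_i)$ be dense in $\Omega$, and set $h(S):=\sum_i2^{-i}\operatorname{dist}(\omega_i,S)$. This function is continuous on $\mathcal K(\Omega)$, and $h(S')>h(S)$ whenever $S'\subsetneq S$. The pairs of $\mathcal T$ with $z\in K$ form a nonempty compact set. Choose among them a pair $(z,S)$ that maximizes $h$.

Lemma 4, applied with some $\vartheta\in S$, gives $(z',S')\in\mathcal T$ with $S'\subsetneq S$. The pairs of $\mathcal T$ whose second entry is contained in $S'$ form a weak trap. By the choice of $S$, this weak trap avoids $K$, which is a contradiction. ∎

### B. Controller Design

Let $(a_i)$ be dense in $\mathcal X_c$, and let $P_a(z)$ be the set of points of $R(z)$ nearest to $a$. By (S4), $P_a$ is nonempty, osc and locally bounded.

For each integer *resolution* $\nu\ge1$, fix a grid of closed cubes of diameter $\nu^{-2}$. A *cell* is a nonempty intersection of $Z$ with one of these cubes. A *position* is a pair $(Q,S)$, where $Q$ is a cell and $S\in\mathcal K(\Omega)$. There are two kinds of moves.

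- **Reset toward $a\in\{a_1,\dots,a_\nu\}$.** This is allowed if $Q\cap N=\emptyset$. The outcomes are the positions $(Q',S)$ such that $Q'$ contains a point $(x,g)$ with $(x,x_c)\in Q$ and $g\in P_a(x,x_c)$.
- **Wait.** This is allowed if some compact $E\subset\mathcal O$ contains in its interior both $Q$ and all $\theta$-flows from $Q$ of duration at most $1/\nu$, for all $\theta\in\Omega$. The outcomes are the positions $(Q',S')$ for which the following set is nonempty:
$$S':=\Big\{\theta\in S:\text{ a }\theta\text{-flow of duration }1/\nu\text{ leads from }Q\text{ to }Q',\ \max_{Q'}V_\theta\ge c\Big\}.\tag{6}$$

The set $S'$ is compact by Lemma 1(a) and (S2). Each move has finitely many outcomes, and a wait may have none.

A position is *winning* if it is the root of a finite tree in which each node is a position with an allowed move, and the children of the node are exactly the outcomes of that move. Otherwise it is *losing*. At a losing position, every allowed move has a losing outcome.

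**Lemma 6.** If there is no weak trap, then for each integer $m\ge1$ there is a resolution $\nu(m)$ at which $(Q,\Omega)$ is winning for every cell $Q$ that meets $m\mathbb B$.

*Proof.* Suppose that this fails for some $m$. Let $\mathcal T$ be the set of limits of sequences $(z_i,S_i)$, where $z_i\in Q_i$ and $(Q_i,S_i)$ is losing at a resolution $\nu_i\to\infty$. This set is closed, and it is nonempty by compactness. We show that it is a weak trap. Fix $(z,S)\in\mathcal T$ and a corresponding sequence.

Let $z\notin N$ and $g\in R(z)$. For large $i$, resets are allowed at $Q_i$. Choose $b_i\in\{a_1,\dots,a_{\nu_i}\}$ with $b_i\to g$, and take a losing outcome $(Q_i',S_i)$ of the reset toward $b_i$. Since $R$ is lsc, the corresponding nearest points converge to $g$. Thus $Q_i'$ converges to $(x,g)$, which proves (T1).

Next let $z\in E_0$, where $E_0\subset\mathcal O$ is compact. Choose $\rho>0$ such that $E_1:=(E_0+\rho\mathbb B)\cap Z\subset\mathcal O$. Let $L>0$ bound $F$ on $E_1\times\Omega$, and set $t_0:=\rho/(2L)$. For large $i$, waiting is allowed at every cell within distance $3\rho/4$ of $z$. After one such wait, the points of the old and new cells differ by at most $L/\nu_i+2/\nu_i^2$.

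We can therefore wait $\lceil\nu_it_0\rceil$ times from $(Q_i,S_i)$, always choosing a losing outcome. This gives positions $(Q_i^j,S_i^j)$ within distance $\rho/2+o(1)$ of $z$, and $S_i^j$ decreases with $j$. Let $\zeta_i$ be piecewise linear with $\zeta_i(j/\nu_i)\in Q_i^j$. These curves are equi-Lipschitz, so a subsequence converges uniformly on $[0,t_0]$ to a curve $\zeta$ in $E_1$ from $z$.

Fix $t\in(0,t_0]$ and set $j_i:=\lceil\nu_it\rceil$. Along a further subsequence, $S_i^{j_i}$ converges to some $S_t\subset S$, and $(\zeta(t),S_t)\in\mathcal T$. Each $\theta\in S_t$ is a limit of points $\theta_i\in S_i^{j_i}$. By (6), on each of the first $j_i$ steps, $\dot\zeta_i$ is within $2/\nu_i$ of the mean velocity of a $\theta_i$-flow that stays within $O(1/\nu_i)$ of $\zeta_i$. By Lemma 1(a), $\zeta|_{[0,t]}$ is a $\theta$-flow. Passing to the limit in (6) also gives $V_\theta(\zeta(t))\ge c$.

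Repeat the construction from $(\zeta(t_0),S_{t_0})$ and concatenate. At each stage, take $E_0$ to be the first set containing the current point in a fixed compact exhaustion of $\mathcal O$. If the resulting curve stays in a compact subset of $\mathcal O$, the step lengths are bounded below, so $T=\infty$. This proves (T2) and (5). ∎

Suppose now that there is no weak trap. For each $m\ge1$ such that the shell $\{m-1\le|z|\le m\}$ meets $Z$, and each cell $Q$ of resolution $\nu(m)$ that meets this shell, fix a winning tree with root $(Q,\Omega)$. We say that this tree has *level* $m$. Each level has finitely many nodes.

Label all of the nodes by distinct positive integers. Node $k$ has a resolution $\nu_k$, a position $(Q_k,S_k)$, and a move. If the move is a wait, it also has a compact set $E_k$ as in the definition of that move. Let $\Gamma_k(z)$ contain, for each cell $Q'\ni z$ of resolution $\nu_k$, the child of $k$ with cell $Q'$ if there is one, and the label $0$ otherwise.

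The *tree supervisor* has state $\eta=(k,\tau)$, where $k$ is $0$ or a node and $\tau\in[0,1]$. Every jump sets $\tau^+=0$. Its dynamics are as follows.

1. If $k=0$, it jumps with $x_c^+=x_c$. The new label is any root whose cell contains $z$ and whose level $m$ satisfies $m-1\le|z|\le m$.
2. If $k$ is a reset node with target $a$, it jumps. For $z\notin\operatorname{int}N$, it may take $x_c^+\in P_a(z)$ and $k^+\in\Gamma_k(x,x_c^+)$. For $z\in N$, it may take $x_c^+=x_c$ and $k^+=0$.
3. If $k$ is a wait node, it flows with $\dot k=0$ and $\dot\tau=\nu_k$ while $z\in E_k$ and $\tau\le1$. It jumps when $\tau=1$ or $z\notin\operatorname{int}E_k$, with $x_c^+=x_c$ and $k^+\in\Gamma_k(z)$.

### C. Basic Properties of the Closed-Loop System

**Lemma 7.** The tree supervisor satisfies (H1)–(H3). Under (VC), each bounded maximal solution to the closed loop is complete.

*Proof.* The labels are discrete, so it is enough to consider one label at a time. The flow and jump sets are closed and cover the state space, and $E_k\subset\mathcal O$. The cells of one resolution are closed and locally finite, and so are the shells. Hence $\Gamma_k$ and the map in item 1 are nonempty, osc and locally bounded. The map in item 2 is a union of two such maps on closed sets that cover $Z$. This proves (H1).

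Outside the jump set, $k$ is a wait node, $\tau<1$ and $z\in\operatorname{int}E_k$. This gives (H2) and, under (VC), the existence of flows. Completeness then follows from Section II. Finally, $P_a\subset R$ and $x_c$ is never reset in $\operatorname{int}N\supset\mathcal A_\Omega$, which gives (H3). ∎

### D. Global Asymptotic Stability

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. A stabilizing supervisor exists if and only if

(i) the data are compatible, and

(ii) some compact subset of $Z$ meets every trap.

In that case the tree supervisor is stabilizing, with one set $H_\theta=H_0$ for all $\theta$. Along each of its solutions $x_c$ is reset finitely many times, and ordinary time is unbounded along each complete solution. If (VC) holds, then $\mathcal A_\theta\times H_0$ is globally asymptotically stable for each $\theta\in\Omega$.

*Proof. Necessity.* If $\zeta$ is a stalled $\theta$-orbit in $\mathcal A_\Omega$, apply Lemma 2 to the set $\{(\zeta(t),\{\theta\}):t\in\mathbb R\}$. If a trap avoids a compact neighborhood of $\mathcal A_\Omega$, apply Lemma 2 to that trap. In both cases, every supervisor has, for some $\theta$, a solution that is unbounded, or is complete and stays at a positive distance from $\mathcal A_\theta$.

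*Sufficiency.* By Lemmas 5–7, the tree supervisor is well defined and is a supervisor. Choose an integer $m_0>\max_{z\in N}|z|$. Let $H_0$ consist of the states whose label is $0$ or a node of level at most $m_0$. This set is compact and open in $H$. Fix $\theta\in\Omega$.

*Stability.* Let $0<c'\le c$. By Lemma 3, on $\{V_\theta\le c'\}$ the variable $x_c$ is not reset and $V_\theta$ does not increase. Every tree entered from this set has level at most $m_0$. Hence $\{V_\theta\le c'\}\times H_0$ is forward pre-invariant. By (S2), these sets form a basis of neighborhoods of $\mathcal A_\theta\times H_0$.

*Attractivity.* Trees are finite, and a flow at node $k$ stays in $E_k$ and lasts at most $1/\nu_k$. Thus every solution either ends or reaches the label $0$ after a bounded initial piece with finitely many jumps. From there it enters a root $k$ with
$$z\in Q_k,\qquad\tau=0,\qquad\theta\in S_k.\tag{7}$$

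We claim that (7) holds on entering each subsequent node until $V_\theta<c$. At a reset node, $z\notin N$, so the reset is carried out. Every cell that contains the new state belongs to an outcome, so (7) persists. At a wait node, the flow stays in $\operatorname{int}E_k$, so the jump occurs exactly at $\tau=1$. If $V_\theta(z)\ge c$ at that time, then for every cell $Q'\ni z$ the set (6) contains $\theta$. So (7) persists again.

Since the tree is finite, the solution either ends within it or reaches $\{V_\theta<c\}$. In the latter case it stays there and $x_c$ is never reset again. It then either ends or returns to the label $0$, after which $\eta$ stays in $H_0$. Therefore every solution is bounded and has finitely many resets.

A complete solution goes on to enter roots infinitely often. The cell of each such root meets $N$, so the root is a wait node. By (7), the solution flows there for a time at least $1/\max_{m\le m_0}\nu(m)$. Ordinary time is therefore unbounded, and $z$ converges to $\mathcal A_\theta$ by Lemma 3(c). The last assertion follows from Lemma 7. ∎

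**Remark 3.** The restriction on $\mathcal A_\Omega$ in (H3) is used only for the necessity of (i). If the target does not depend on $\theta$, then (i) is automatic, so that restriction costs nothing.

## VI. Sufficient Conditions

Condition (ii) can often be verified without computing any trap. The next result localizes (2) both in the state and in the parameter.

Let $C\subset Z$ be a closed set such that, for each $\theta$, the function $V_\theta$ is finite on $C$ and nonincreasing along $\theta$-flows in $C$. For $z\in\operatorname{int}C$, let $\Omega(z)$ be the set of $\theta$ such that $z$ lies on a stalled $\theta$-orbit in $C$. For all other $z$, let $\Omega(z):=\Omega$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that the data are compatible. Suppose also that there is a compact $K\subset Z$ such that each $z\notin K$ admits $g\in R(z)$ with
$$V_\theta(x,g)<\infty\quad\text{and}\quad V_\theta(x,g)\le V_\theta(z)-\delta(z)\qquad\forall\theta\in\Omega(z).\tag{8}$$
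Then a stabilizing supervisor exists, with the properties stated in Theorem 1.

*Proof.* Enlarge $K$ so that it contains $\mathcal A_\Omega$, and suppose that a trap $\mathcal T$ avoids $K$. We claim that each $(z,S)\in\mathcal T$ leads to a pair $(z',S')\in\mathcal T$ with
$$S'\subset S\cap\Omega(z'),\qquad V_\theta(z')\le V_\theta(z)\quad\forall\theta\in S'.\tag{9}$$

If $z\notin\operatorname{int}C$, take $(z',S')=(z,S)$. Otherwise $z\in\mathcal O$, and we take $\zeta$ from (T2). If $\zeta$ first leaves $\operatorname{int}C$ at time $t$, take $(\zeta(t),S_t)$.

It remains to consider the case in which $\zeta$ stays in $\operatorname{int}C$. It is a $\theta$-flow for some $\theta$, so it stays in a compact subset of $\mathcal O$, and $T=\infty$. Choose $t_i\to\infty$ such that $(\zeta(t_i),S_{t_i})$ converges to some $(z',S')$. This pair belongs to $\mathcal T$ because $\mathcal T$ is closed. By Lemma 1(a), $\zeta$ is a $\theta$-flow for every $\theta\in S'$. For such $\theta$, the function $V_\theta\circ\zeta$ decreases to $V_\theta(z')$, which is positive because $z'\notin K$. Lemma 1(b) gives $\theta\in\Omega(z')$, and (9) follows.

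Now alternate (9) with the reset (8). By (T1), we remain in $\mathcal T$. The resulting parameter sets are nested, so they share a point $\theta$. After the first reset, $V_\theta$ is finite. Each later round lowers it by at least the minimum of $\delta$ on a fixed compact sublevel set, which is impossible. Thus $K$ meets every trap, and Theorem 1 applies. ∎

**Remark 4.** Under the hypotheses of [1, Theorem 2] with the worst-case gap, $C_\Omega$ contains no stalled orbit. Since $\mathcal A_\Omega\subset C_\Omega$, the data are compatible. With $C=C_\Omega$ and $R\equiv\mathcal X_c$, the set $\Omega(z)$ is empty in $\operatorname{int}C$, and (2) gives (8) elsewhere. Under Assumption 1, those hypotheses are therefore a special case of the hypotheses of Theorem 2, with $K=\emptyset$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. In each of the following cases, a stabilizing supervisor exists if and only if the data are compatible.

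(a) $Z$ is compact.

(b) Each $V_\theta$ is finite on $Z$ and nonincreasing along all $\theta$-flows, and $\mu_\theta>\delta$ on all stalled $\theta$-orbits. Outside some compact set, no point lies on stalled orbits of two different parameter values.

(c) $\Omega$ is countable.

(d) $F_\theta(x,x_c,\kappa(z))=\{f(z)+W(z)\theta\}$ for some functions $f$ and $W$.

In case (a), the tree supervisor has finitely many labels.

*Proof.* Necessity is part of Theorem 1, so assume compatibility. In case (a), $Z$ meets every trap, and there are finitely many levels. In case (b), apply Theorem 2 with $C=Z$. Outside the compact set, $\Omega(z)$ has at most one element, so a suitable $g\in D_c(z)$ satisfies (8).

For (c) and (d), we show that every trap meets $N$. Suppose that a trap avoids $N$, so that Lemma 4 applies to it. In case (c), eliminate the elements of $\Omega$ one at a time. This gives nested nonempty compact sets with empty intersection, which is impossible.

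In case (d), apply Lemma 4 to a pair $(z,S)$ and some $\vartheta\in S$. The values $\theta\in\mathbb R^\ell$ for which $\dot x=f+W\theta$ holds along the resulting curve form an affine subspace. This subspace contains $S'$ but not $\vartheta$, because $F_c$ does not depend on the parameter. Hence the affine hull of $S'$ has smaller dimension than that of $S$. This cannot be repeated indefinitely. ∎

Example (3) falls under case (b). Case (d) requires no matching condition on $W$.

## VII. A Smooth Family That No Supervisor Stabilizes

We now show that condition (ii) can fail even when the worst-case gap condition holds.

Let $x=(w,p)\in[0,\infty)\times[0,\infty)^2$, $x_c=q\in[0,\infty)^2$ and $\Omega=[-1,1]$. Take $u=q$, $\dot q=-q$, $\delta=1$ and $R\equiv\mathcal X_c$. Write
$$r:=p_1+p_2,\qquad d:=p_1-p_2,\qquad s:=q_1+q_2.$$
Choose smooth nonnegative functions as follows.

- On $[0,\infty)$, the function $\alpha$ is positive exactly on $[0,1)$, and $\beta$ is positive exactly on $[0,100)$.
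- The function $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- The function $b$ is supported in $(0,1)$ and has integral $4$.

Set $\lambda_0(\theta):=\theta$ and $\lambda_{n+1}:=2\lambda_n^2-1$. The plant is
$$\begin{gathered}\dot w=-\beta(w)w-\chi(w)w\,(u_1+u_2)\gamma_\theta(p),\qquad\dot p=u-\alpha(w)p,\\ \gamma_\theta(p):=\sum_{n\ge1}b(r-n)\,\chi(\lambda_n(\theta)d).\end{gathered}\tag{10}$$
When $w$ is large, $p$ can only increase, and $w$ falls only if $p$ crosses a strip $n\le r\le n+1$ on the side selected by $\lambda_n(\theta)$.

Let $\Phi_\theta(w,p,q):=y(1)$, where
$$y'(t)=-\chi(y)\,y\,s\,\gamma_\theta(p+tq),\qquad y(0)=w.$$
Define
$$V_\theta:=(1+\Phi_\theta)(1+r+2s)-1,\qquad D_c(z):=\{q,\ (r+7,0),\ (0,r+7)\}.$$

**Proposition 1.** The vector field and $V_\theta$ are smooth in $(z,\theta)$. The data satisfy Assumptions 1 and 2 and (VC), with $\mathcal O=\mathcal U=Z$ and $\mathcal A_\theta=\{0\}$. They are compatible, and $\min_\vartheta\mu_\vartheta\ge56$ on every stalled orbit. Nevertheless, no supervisor is stabilizing.

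*Proof.* The sum in (10) is locally finite, so the vector field and $\Phi_\theta$ are smooth. The flow leaves $Z$ invariant, which gives (VC). Since $we^{-s\max b}\le\Phi_\theta\le w$, condition (S2) holds with $\mathcal A_\theta=\{0\}$. The rest of Assumption 1 is immediate, and compatibility holds because the target is common.

*Decrease along flows.* If $\alpha$ and $\beta$ are set to zero, then $\Phi_\theta$ is the limit of $w$ along the flow, so it is conserved. For $w<1$ we have $\Phi_\theta=w$, and hence $\alpha(w)\nabla_p\Phi_\theta\equiv0$. Along the actual flow, therefore,
$$\dot\Phi_\theta=-\beta(w)w\,\partial_w\Phi_\theta,\qquad\frac{d}{dt}(1+r+2s)=-s-\alpha(w)r.$$
Here $\partial_w\Phi_\theta>0$, because $\Phi_\theta$ is the solution map of a scalar differential equation. Thus $\dot V_\theta\le0$, and every stalled orbit lies in $\{q=0,\ w\ge100\}$.

*Synergy gap.* Fix a point of this set and any $\theta\in\Omega$. If $|\lambda_n|<1/2$, then $|\lambda_{n+1}|>1/2$. So some $n\in\{\lceil2r+4\rceil,\lceil2r+4\rceil+1\}$ has $|\lambda_n(\theta)|\ge1/2$. Let $g=(r+7,0)$ if $\lambda_n(\theta)>0$, and let $g=(0,r+7)$ otherwise.

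Along the segment $p+tg$, $t\in[0,1]$, the sum of the coordinates runs from $r$ to $2r+7$, so it covers $[n,n+1]$. On that part of the segment, the difference of the coordinates, multiplied by the sign of $\lambda_n(\theta)$, is at least $n-2r\ge4$. The factor $\chi$ in the $n$th term of $\gamma_\theta$ therefore equals $1$ there. It follows that
$$\int_0^1(r+7)\gamma_\theta(p+tg)\,dt\ge4,\qquad\Phi_\theta(w,p,g)\le\max\{2,e^{-4}w\}\le\frac{w}{50}.$$
Consequently,
$$\mu_\theta\ge(1+w)(1+r)-\Big(1+\frac w{50}\Big)(3r+15)\ge(1+r)(0.7w-14)\ge56.$$
This proves Assumption 2 and the bound on the worst-case gap.

*Impossibility.* Fix a supervisor, and consider the plant obtained by replacing $\gamma_\theta$ with $0$. For that plant, the pairs with $w=100$ form a trap. The proof of Lemma 2 uses only (S1) and (H1)–(H3), so it gives a complete or unbounded solution with $w\equiv100$ that starts at $p=0$.

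Along this solution both coordinates of $p$ are nondecreasing, so $d$ changes by no more than $r$ does. For each integer $n\ge1$ that $r$ attains, let $d_n$ be the value of $d$ when $r=n$. Choose $\sigma_n\in\{-1,1\}$ with $\sigma_nd_n\le0$, and choose the remaining signs arbitrarily.

The map $t\mapsto2t^2-1$ sends each of $[-1,0]$ and $[0,1]$ onto $[-1,1]$. By compactness, some $\theta\in[-1,1]$ therefore has $\sigma_n\lambda_n(\theta)\ge0$ for all $n\ge1$. For this $\theta$, whenever $r\in[n,n+1]$,
$$\lambda_n(\theta)d\le\lambda_n(\theta)d_n+|d-d_n|\le1.$$
Thus $\gamma_\theta$ vanishes along the solution, which therefore also solves the closed loop for the plant $\theta$. It is complete or unbounded and has $w\equiv100$, so the supervisor is not stabilizing. ∎

**Theorem 3.** Let $\Omega\subset\mathbb R^\ell$ be nonempty and compact. All compatible data with parameter set $\Omega$ that satisfy Assumptions 1 and 2 admit a stabilizing supervisor if and only if $\Omega$ is countable.

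*Proof.* Sufficiency is Corollary 1(c). If $\Omega$ is uncountable, it contains a Cantor set, and a Cantor set maps continuously onto $[-1,1]$ [17, Sections 4 and 6]. By the Tietze theorem, this map extends to a continuous surjection $\Omega\to[-1,1]$. Composing the data of Proposition 1 with this surjection preserves both assumptions and compatibility. It leaves the family of plants unchanged, so no supervisor is stabilizing. ∎

## VIII. Conclusion

For jointly regular data that are synergistic for each parameter value, there are exactly two obstructions to a stabilizing supervisor: a stalled orbit inside the union of the targets, and traps that avoid arbitrarily large compact sets. When both are absent, one integer and one timer suffice. The common descent hypothesis of [1] then becomes one of several ways to exclude these obstructions.

The construction relies on the model and gives no bound on the size of the trees. Finding small, explicit supervisors under the hypotheses of Theorem 2 remains open.

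## References

[1] P. Casau, R. G. Sanfelice, and C. Silvestre, "Robust synergistic hybrid feedback," arXiv:2301.00158, 2023. Journal version: *IEEE Trans. Autom. Control*, pp. 8555–8570, 2024. Numbering refers to the arXiv version.

[2] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," *Proc. IEEE CDC*, 2011; arXiv:2009.03815.

[4] M. Wang and A. Tayebi, "Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance," arXiv:2305.04104, 2023.

[5] M. Abdelgalil and J. I. Poveda, "Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions," arXiv:2408.04882, 2024.

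[6] A. S. Morse, D. Q. Mayne, and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[7] J. P. Hespanha, D. Liberzon, and A. S. Morse, "Supervision of integral-input-to-state stabilizing controllers," *Automatica*, vol. 38, 2002.

[8] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[9] J.-B. Pomet, "Remarks on sufficient information for adaptive nonlinear regulation," *Proc. IEEE CDC*, 1992.

[10] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

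[12] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, 1984.

[13] S. Sadraddini and C. Belta, "Formal methods for adaptive control of dynamical systems," arXiv:1703.07704, 2017.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[15] P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*. Birkhäuser, 1999.

[16] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton Univ. Press, 2012.

[17] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
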